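# On the uniqueness and the optimal estimation of the evolutionary power spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract**: Methods for estimating the evolutionary power spectral density (EPSD) function assume a slowly varying modulation function. A process has many evolutionary representations, however, so one must ask how slow the variation has to be for the process to determine its EPSD function. We study this question for real-valued modulation functions.

Suppose that the two-dimensional Fourier transform of a bounded real modulation function is supported in a centred rectangle of area less than one. We prove that it is then, up to sign, the only bounded real band-limited modulation function with its covariance. Uniqueness fails at area one. If only nonnegative modulation functions are admitted, the critical area lies between one and two.

Suppose instead that the derivatives up to order $k\ge2$ are bounded on a time scale $T$ and a frequency scale $F$, with $\Lambda=TF\ge1$. The smallest worst-case pointwise error attainable from $N$ independent Gaussian records is then of order $\Lambda^{-k/2}+(N\Lambda)^{-k/(2k+2)}$, and a local nonlinear fit to the spectrogram attains it. However large $k$ is, the worst-case bias is at least of order $\Lambda^{-1}$ for any fixed average of squared transform coefficients, and at least of order $\Lambda^{-2}$ for any estimate that is quadratic in the records.

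## 1.0 Introduction

Seismic ground motions and thunderstorm winds are commonly modelled as evolutionary processes (Priestley 1965). The model is specified by a modulation function of frequency and time, whose squared modulus is the evolutionary power spectral density (EPSD) function. In practice this function is estimated from records, usually with the short-time Fourier transform (STFT) (Priestley 1965) or the continuous wavelet transform (CWT) (Spanos and Failla 2004). Both approaches require the modulation to be "slow".

Hong (2022) proposed measuring slowness by derivatives, and expanded the residual (bias) of the STFT, S-transform (ST) and CWT estimates in terms of them. He found that a residual remains even if all derivatives of second and higher order vanish, and that changing the window trades the residual in time against that in frequency. This raises the question of how much of the residual is due to the transform and how much is unavoidable. The question cannot be separated from that of uniqueness, since no method can distinguish two EPSD functions that describe the same process.

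It is well known that Priestley's spectrum is not unique in general. One remedy is to select the causal Wold–Cramér representation (Mélard and Herteleer-de Schutter 1989). Another is to consider a sequence of ever more slowly varying processes, whose limiting spectrum is unique (Dahlhaus 1996). For strongly underspread processes, several time-varying spectra are known to be approximately equal (Matz et al. 1997; see also Kozek and Riedel 1994). Benowitz et al. (2015) studied the inversion from the covariance to the EPSD function numerically, and suggested that it may be unique under certain conditions. These works do not give an exact uniqueness criterion for a real modulation function of a fixed process.

For estimation, Riedel (1993) identified the product $\Lambda$ of the time and frequency scales as the governing parameter. His expansions give a window bias of order $\Lambda^{-1}$ and a single-record error of order $\Lambda^{-k/(2k+2)}$. Neumann and von Sachs (1997) obtained nearly optimal adaptive estimates from one record. In that setting the sampling fluctuation dominates, and the unavoidable part of the residual is not visible.

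In the present study, we prove three results for real-valued modulation functions.

1. Among bounded band-limited modulation functions, the EPSD function is exactly and stably determined by the covariance if the time-frequency spread is less than one. The constant one is sharp when sign changes are allowed (Theorem 1).
2. Under bounds on $k\ge2$ derivatives, the unavoidable error is of order $\Lambda^{-k/2}$. We give an estimate whose amplitude residual is controlled by the derivatives of order $k$ alone, and which has the optimal order of error for every number of Gaussian records (Theorems 2 and 3).
3. For large $k$, no choice of window or wavelet, and no linear correction, attains this accuracy (Theorem 4).

The constant one is also the threshold for identifying a time-varying channel from its response to a chosen input (Kailath 1962; Kozek and Pfander 2005). That problem is linear. Here the input is unobserved noise, the problem is quadratic, and the proof is different.

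Section 2 sets up the notation. Sections 3 and 4 treat uniqueness and estimation, respectively. Section 5 gives the examples that complete the proofs of sharpness.

## 2.0 Background on the evolutionary process and its spectrogram

Let

$$x(t)=\int A(f,t)e^{i2\pi ft}\,dZ(f),\tag{1}$$

where $dZ$ has zero mean and orthogonal increments, with $E|dZ(f)|^2=df$. As in Hong (2022), the stationary spectrum is absorbed into $A$, so the EPSD function is $S_E=|A|^2$.

Throughout, $A$ is real-valued. Some restriction on the phase is needed, since $A(f)$ and $A(f+\nu)e^{i2\pi\nu t}$ give the same covariance for every $\nu$. We do not impose Priestley's requirement that the Fourier transform (FT) of $A$ in time be largest at the origin, which is automatic if $A\ge0$. Real records correspond to $A$ even in $f$ and $dZ(-f)=dZ^*(f)$. All the examples in Section 5 are even in $f$.

For real functions $P$ and $Q$, define

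$$R_{P,Q}(t,s)=\frac12\int\big[P(f,t)Q(f,s)+Q(f,t)P(f,s)\big]e^{i2\pi f(t-s)}df.\tag{2}$$

The covariance of $x$ is $R_A=R_{A,A}$, and

$$R_{P+Q}-R_{P-Q}=4R_{P,Q},\qquad (P+Q)^2-(P-Q)^2=4PQ.\tag{3}$$

To include processes such as white noise, we read Eq. (2) as a distribution and observe $x$ through windows $\varphi$:

$$x[\varphi]=\int x(t)\varphi(t)dt=\int V_A\varphi\,dZ,\qquad V_A\varphi(f)=\int A(f,t)\varphi(t)e^{i2\pi ft}dt.\tag{4}$$

If $A$ and $\partial_tA$ are bounded and $\varphi$ is a Schwartz function, one integration by parts shows that $V_A\varphi\in L^2$.

Write $w=(f,t)$ and $g_w(u)=2^{1/4}e^{-\pi(u-t)^2}e^{-i2\pi fu}$. Then $x[g_w]$ is the STFT with the Gaussian window, and the expected spectrogram is

$$G_A(w)=E|x[g_w]|^2=\sqrt2\int\Big|\int A(f+\xi,t+u)e^{i2\pi\xi u-\pi u^2}du\Big|^2d\xi.\tag{5}$$

It is determined by $R_A$.

Let $(\xi,u,v)$ be auxiliary random variables with density $\sqrt2e^{-\pi(2\xi^2+u^2+v^2)}$, and put $X=(\xi,u+i\xi)$ and $Y=(\xi,v-i\xi)$. For entire functions $P,Q$ on $\mathbb C^2$ of at most exponential growth, define the entire function

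$$G_{P,Q}(w)=\tfrac12E\big[P(w+X)Q(w+Y)+Q(w+X)P(w+Y)\big].\tag{6}$$

Suppose that $A$ is such a function and is real on $\mathbb R^2$. Shifting the contour turns the inner integral in Eq. (5) into $e^{-\pi\xi^2}\int A(f+\xi,t+u+i\xi)e^{-\pi u^2}du$. Its conjugate is obtained by replacing $i\xi$ with $-i\xi$. Hence, for two such functions $A$ and $B$,

$$G_A=G_{A,A},\qquad G_A-G_B=G_{A+B,\,A-B}.\tag{7}$$

For $z=(\tau,\nu)\in\mathbb R^2$, let $e_z(w)=e^{i2\pi(\tau f+\nu t)}$. Evaluating the Gaussian integrals in Eq. (6) gives

$$G_{e_{z_1},e_{z_2}}(0)=e^{-\pi|z_1+z_2|^2/2}\cos\big(\pi(\tau_1+\tau_2)(\nu_1-\nu_2)\big).\tag{8}$$

The zeros of this cosine govern the loss of uniqueness.

## 3.0 Influence of the spread on the uniqueness of the EPSD function

### 3.1 The threshold

We call a function $P$ on $\mathbb R^2$ *band-limited* if it is bounded and its FT $\hat P$ has compact support. Since $\hat P$ may be a distribution, constants and periodic functions are allowed. For $P\ne0$, let $H_P(y)=\max\{z\cdot y:z\in\operatorname{supp}\hat P\}$. By the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems, $P$ is entire and

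$$|P(a-ib)|\le\|P\|_\infty e^{2\pi H_P(b)},\qquad a,b\in\mathbb R^2.\tag{9}$$

Fix $\tau_0,\nu_0>0$ and $\Omega=[-\tau_0,\tau_0]\times[-\nu_0,\nu_0]$. Let $\mathcal B$ be the class of real band-limited $A$ with $\operatorname{supp}\hat A\subset\Omega$. Thus $\nu_0$ limits the rate of variation in time, and $\tau_0$ limits the memory of the filter defined by $A$. The *spread* is the dimensionless area $\sigma=4\tau_0\nu_0$.

**Theorem 1.**

*(a) Let $\sigma<1$ and $A\in\mathcal B$. Let $B$ be any real band-limited function, with no restriction on its spread. If $R_A=R_B$, or merely $G_A=G_B$ on some disc, then $B=A$ or $B=-A$.*

*(b) Let $\sigma<1$. For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\tau_0,\nu_0)>0$ with the following property. If $A,B\in\mathcal B$ are bounded by one and $\sup|G_A-G_B|\le\delta$, then $\sup|A^2-B^2|\le\varepsilon$.*

*(c) If $\sigma\ge1$, there are $A,B\in\mathcal B$ with $R_A=R_B$ and $A^2\ne B^2$. They can be taken strictly positive if $\sigma\ge2$. Moreover, for $\sigma\ge1$ the conclusion of (b) fails even among the rapidly decreasing members of $\mathcal B$.*

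By Eq. (7), part (a) amounts to showing that $G_{P,Q}=0$ forces $P=0$ or $Q=0$. For single harmonics, one can decide when $G_{P,Q}$ vanishes from Eq. (8). We reduce the general case to this one.

### 3.2 Reduction of two band-limited functions to harmonics

Far from the real plane, a band-limited function resembles the harmonic at an extreme point of its spectrum. This idea underlies Titchmarsh's convolution theorem. Qin (2026) used it for one function, normalized at a point of maximum modulus, in a study of twisted convolution. We need one sequence of points that serves two functions at once, and the next lemma selects it.

**Lemma 1.** *Let $U_1,U_2\ge0$ be superharmonic in the unit ball of $\mathbb R^4$, and let each be at most one somewhere in the ball $B(0,0.1)$. There are an absolute constant $C_0$ and a point $p_0\in B(0,0.1)$ such that, for $j=1,2$,*

$$U_j(p_0)\le C_0,\qquad U_j(p)\ge U_j(p_0)-C_0|p-p_0|\quad\text{for }|p-p_0|\le1/5.$$

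*Proof.* In this proof $C$ denotes absolute constants. The mean value inequality on a ball of radius $0.9$ gives $\int_{B(0,0.8)}U_j\le C$. Testing against a cutoff function shows that the positive measure $-\nabla^2U_j$ has mass at most $C$ on $B(0,0.7)$. On that ball, $U_j$ is the Newtonian potential of this restricted measure plus a harmonic function of $L^1$ norm at most $C$. The gradient of the Newtonian kernel is locally integrable, so $U_j\in W^{1,1}(B(0,0.5))$ and $\int_{B(0,0.5)}|\nabla U_j|\le C$.

Let $m$ be the Hardy–Littlewood maximal function of $|\nabla U_1|+|\nabla U_2|$, restricted to $B(0,0.5)$. By the weak $L^1$ maximal inequality and Markov's inequality, there is $p_0\in B(0,0.1)$ at which $m$, $U_1$ and $U_2$ are all at most $C$.

Let $\bar U_j(p,r)$ be the mean of $U_j$ over $B(p,r)$. If $|p-p_0|\le r\le1/5$, Poincaré's inequality on $B(p_0,2r)$ gives

$$|\bar U_j(p,r)-\bar U_j(p_0,2r)|\le Cr\,m(p_0)\le Cr.$$

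Superharmonicity gives $\bar U_j(p_0,r)\to U_j(p_0)$ as $r\to0$. Summing the last inequality over dyadic radii with $p=p_0$, we obtain $|\bar U_j(p_0,2r)-U_j(p_0)|\le Cr$. Finally, for $r=|p-p_0|$, we have $U_j(p)\ge\bar U_j(p,r)\ge U_j(p_0)-Cr$. ∎

We also use the Ahlfors–Heins theorem (Ahlfors and Heins 1949; Boas 1954, Chapters 6 and 7). If $\phi\not\equiv0$ is an entire function of exponential type with $|\phi|\le1$ on the real axis, there is a real number $\alpha$ with two properties:

- $|\phi(\zeta)|\le e^{2\pi\alpha\operatorname{Im}\zeta}$ for $\operatorname{Im}\zeta\ge0$;
- $\rho^{-1}\ln|\phi(\rho e^{i\theta})|\to2\pi\alpha\sin\theta$ as $\rho\to\infty$, for almost every $\theta\in(0,\pi)$.

**Lemma 2.** *Let $P_1,P_2$ be nonzero band-limited functions. Let $y$ be a unit vector at which both $H_j=H_{P_j}$ are differentiable, and put $z_j=\nabla H_j(y)$. There are points $w_n\in\mathbb C^2$ and a constant $K$ such that, for $j=1,2$ and all $w\in\mathbb C^2$,*

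$$P_j(w_n)\ne0,\qquad\Big|\frac{P_j(w_n+w)}{P_j(w_n)}\Big|\le e^{K|w|},\qquad\frac{P_j(w_n+w)}{P_j(w_n)}\to e_{z_j}(w).$$

*Proof.* Normalize $\|P_j\|_\infty=1$. The point $z_j$ lies in the convex hull of $\operatorname{supp}\hat P_j$, and $H_j(y)=z_j\cdot y$. Given $0<\varepsilon\le1$, choose $\delta>0$ so that

$$H_j(b)\le z_j\cdot b+\varepsilon\delta\quad\text{for }|b-y|\le\delta,\quad j=1,2.\tag{10}$$

For $a\in\mathbb R^2$, let $\alpha_j(a)$ be the Ahlfors–Heins number of $\zeta\mapsto P_j(a-\zeta y)$, or $-\infty$ if this function vanishes identically. We claim that $\sup_a\alpha_j(a)\ge H_j(y)$.

Indeed, let $\alpha_0$ be an upper bound for all $\alpha_j(a)$. The function $P_j(\cdot-i\rho y)$ is bounded by $e^{2\pi\alpha_0\rho}$ and has FT $e^{2\pi\rho z\cdot y}\hat P_j$. For a test function $\psi$ with compact support in $\{z\cdot y>\alpha_0\}$, it follows that

$$|\langle\hat P_j,\psi\rangle|\le e^{2\pi\alpha_0\rho}\,\big\|\mathrm{FT}(e^{-2\pi\rho z\cdot y}\psi)\big\|_{L^1}\to0\quad\text{as }\rho\to\infty.$$

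Thus $H_j(y)\le\alpha_0$, which proves the claim.

Choose $a_j$ with $\alpha_j(a_j)>H_j(y)-\varepsilon\delta$, and an angle $\theta$ for which the Ahlfors–Heins limit holds for both functions. Put

$$w_c=-\rho e^{i\theta}y,\qquad r=\delta\rho\sin\theta,\qquad u_j=2\pi\varepsilon r-\ln|P_j/e_{z_j}|.$$

The function $u_j$ is superharmonic on $\mathbb C^2=\mathbb R^4$. If $|a-ib-w_c|<r$, then Eq. (10) and homogeneity give $H_j(b)\le z_j\cdot b+\varepsilon r$. Hence $u_j\ge0$ on $B(w_c,r)$, by Eq. (9). For all large $\rho$, we also have $|a_j|<r/10$ and $u_j(w_c+a_j)\le4\pi\varepsilon r$.

Apply Lemma 1 to $U_j(p)=u_j(w_c+rp)/(4\pi\varepsilon r)$, and put $C_1=4\pi C_0$. We obtain a point $w_*=a_*-ib_*\in B(w_c,r)$ with $u_j(w_*)\le C_1\varepsilon r$, so that $P_j(w_*)\ne0$, and with

$$\Big|\frac{P_j(w_*+w)}{P_j(w_*)e_{z_j}(w)}\Big|=e^{u_j(w_*)-u_j(w_*+w)}\le e^{C_1\varepsilon|w|}\quad\text{for }|w|\le r/5.\tag{11}$$

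Let $K_0$ be the maximum of $2\pi|z|$ over the two spectra. For every $w$, Eq. (9) gives

$$\ln|P_j(w_*+w)|\le2\pi H_j(b_*)+K_0|w|\le\ln|P_j(w_*)|+u_j(w_*)+K_0|w|.$$

If $|w|>r/5$, then $u_j(w_*)\le5C_1|w|$. Together with Eq. (11), this proves the growth bound with $K=K_0+5C_1$.

Let $w_n$ be the point $w_*$ obtained with $\varepsilon=1/n$ and $r\ge n$. By Eq. (11), the quotients there form a normal family. Every limit is entire, bounded by one, and equal to one at the origin. By Liouville's theorem it is identically one. ∎

### 3.3 Proof of Theorem 1

(a) Suppose that $P_1=A+B$ and $P_2=A-B$ are both nonzero. By Eq. (7), the entire function $G_{P_1,P_2}$ vanishes on a real disc, and hence on $\mathbb C^2$.

The convex homogeneous functions $H_1$ and $H_2$ are both differentiable at almost every unit vector $y$. For such $y$, take $w_n$ from Lemma 2, divide the identity $G_{P_1,P_2}(w_n)=0$ by $P_1(w_n)P_2(w_n)$, and use dominated convergence in Eq. (6). This gives $G_{e_{z_1},e_{z_2}}(0)=0$. By Eq. (8),

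$$(\tau_1+\tau_2)(\nu_1-\nu_2)\in\tfrac12+\mathbb Z,\qquad\text{where }(\tau_j,\nu_j)=z_j=\nabla H_j(y).\tag{12}$$

We first show that $\operatorname{supp}\hat B\subset\Omega$. Otherwise $H_B(y)>\max_{z\in\Omega}z\cdot y$ on an open cone of directions. Since $\hat P_1=\hat B=-\hat P_2$ outside $\Omega$, we have $H_1=H_2=H_B$ on this cone. Then $z_1=z_2$ there, contrary to Eq. (12).

It follows that $z_1,z_2\in\Omega$, so $|\tau_1+\tau_2|\le2\tau_0$. Since $P_j$ is real, its spectrum is symmetric about the origin, and $z_j\cdot y=H_j(y)\ge0$. For $y=(y_1,y_2)$ with $y_2>0$, this gives $-\tau_0|y_1|/y_2\le\nu_j\le\nu_0$. Eq. (12) now implies

$$\tfrac12\le2\tau_0\big(\nu_0+\tau_0|y_1|/y_2\big).$$

Letting $y\to(0,1)$ gives $\sigma\ge1$, a contradiction.

(b) Suppose the assertion fails for some $\varepsilon$. Real translations preserve $\mathcal B$ and commute with $G$. Hence there are $A_n,B_n\in\mathcal B$, bounded by one, with $\sup|G_{A_n}-G_{B_n}|\to0$ and $|A_n(0)^2-B_n(0)^2|\ge\varepsilon$. By Eq. (9) and Montel's theorem, a subsequence converges locally uniformly on $\mathbb C^2$ to a pair $A,B\in\mathcal B$. Dominated convergence in Eq. (6) gives $G_A=G_B$, whereas $A(0)^2\ne B(0)^2$. This contradicts (a).

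(c) This is proved in Sections 5.1 and 5.2. ∎

## 4.0 Influence of the smoothness on the attainable accuracy

We now measure slowness by derivatives. From here on, $c$ and $C$ denote positive constants that depend only on the integer $k$.

### 4.1 A nonlinear estimate and its residual

Let $\mathcal P$ be the space of real polynomials in $w$ of total degree less than $k$. Let $\|\cdot\|$ be the $L^2$ norm on the unit disc $D$. For $p,q\in\mathcal P$ and $0\le h\le1$, put

$$\Gamma_h(p,q)(w)=\tfrac12E\big[p(w+hX)q(w+hY)+q(w+hX)p(w+hY)\big].\tag{13}$$

This is a polynomial of degree at most $2k-2$, computed from Gaussian moments. It is real because $(X^*,Y^*)$ has the same law as $(Y,X)$. By Eq. (7), the modulation function $p((w-w_0)/\ell)$ has expected spectrogram $\Gamma_{1/\ell}(p,p)(w)$ at the point $w_0+\ell w$.

Given records $x_1,\dots,x_N$, let $I(w)=N^{-1}\sum_j|x_j[g_w]|^2$. The case $N=\infty$ means that the covariance is known, and then $I=G_A$. For a point $w_0$ and a radius $\ell\ge1$, define

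$$\tilde p\in\operatorname*{argmin}_{q\in\mathcal P}\big\|I(w_0+\ell\,\cdot)-\Gamma_{1/\ell}(q,q)\big\|,\qquad\tilde S(w_0)=\tilde p(0)^2.\tag{14}$$

In words, we fit the observed spectrogram by the exact expected spectrogram of a polynomial modulation function. A minimizer exists by Lemma 3 below, and any measurable choice may be used.

**Theorem 2.** *Let $k\ge1$, and let $A\in C^k(\mathbb R^2)$ be real, with all partial derivatives of order $k$ bounded by $M$. For $N=\infty$ and $\ell=1$,*

$$\big|\tilde S(w_0)^{1/2}-|A(w_0)|\big|\le CM\quad\text{at every }w_0.$$

No condition is placed on the lower-order derivatives, and $A$ may vanish. For $k=2$, the estimate is exact when the second derivatives of $A$ are zero. The residual due to products of first derivatives, found by Hong (2022), is therefore removable.

**Lemma 3.** *For $p,q\in\mathcal P$ and $0\le h\le1$, we have $\|\Gamma_h(p,q)\|\ge c\|p\|\|q\|$.*

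*Proof.* If $p,q\ne0$, the homogeneous part of highest degree of $\Gamma_h(p,q)$ is the product of those of $p$ and $q$. Hence $\Gamma_h(p,q)\ne0$. The claim follows from bilinearity and the compactness of $\{\|p\|=\|q\|=1,\ 0\le h\le1\}$. ∎

**Lemma 4.** *Let $A$ be as in Theorem 2, and let $A_0$ be its Taylor polynomial of degree $k-1$ at $w_0$. Then $G_A$ is finite, and*

$$|G_A(w)^{1/2}-G_{A_0}(w)^{1/2}|\le CM(1+|w-w_0|)^k.$$

*Proof.* By Eq. (5), $G_A(w)^{1/2}$ is a seminorm in $A$. It is therefore enough to bound $G_B(w)^{1/2}$ for $B=A-A_0$. Expand in time only:

$$B(f+\xi,t+u)=\sum_{m<k}\partial_t^mB(f+\xi,t)\frac{u^m}{m!}+r(\xi,u).$$

By Taylor's theorem, the coefficients in the sum are at most $CM(1+|w-w_0|+|\xi|)^k$. The sum thus contributes at most $CM(1+|w-w_0|)^k(1+|\xi|)^{2k}e^{-\pi\xi^2}$ to the inner integral in Eq. (5).

Since $\partial_t^kB=\partial_t^kA$, we have $|r|\le M|u|^k$ and $|\partial_ur|\le M|u|^{k-1}$. A direct estimate and one integration by parts show that $r$ contributes at most $CM/(1+|\xi|)$. Both contributions are square integrable in $\xi$. ∎

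*Proof of Theorem 2.* We allow general $\ell$ and $N$ for later use. Put

$$p(w)=A_0(w_0+\ell w),\qquad b=M\ell^k,\qquad J(w)=I(w_0+\ell w),\qquad\Gamma=\Gamma_{1/\ell}.$$

On $D$ we have $\Gamma(p,p)\le C\|p\|^2$. Lemma 4 therefore gives $\|EJ-\Gamma(p,p)\|\le Cb(\|p\|+b)$.

Let $\Pi$ be the orthogonal projection in $L^2(D)$ onto the polynomials of degree at most $2k-2$, and let $\eta=\|\Pi(J-EJ)\|$. The polynomial $\tilde p$ also minimizes $\|\Pi J-\Gamma(q,q)\|$. Hence

$$\|\Gamma(\tilde p+p,\tilde p-p)\|=\|\Gamma(\tilde p,\tilde p)-\Gamma(p,p)\|\le2\|\Pi J-\Gamma(p,p)\|.$$

By Lemma 3,

$$\|\tilde p+p\|\,\|\tilde p-p\|\le Cb(\|p\|+b)+C\eta.\tag{15}$$

Now take $N=\infty$ and $\ell=1$, so that $\eta=0$ and $b=M$. Let $d$ be the smaller factor on the left of Eq. (15). The larger factor is at least $\max(d,\|p\|)$. If $\|p\|>b$, dividing by $\|p\|$ gives $d\le Cb$. If $\|p\|\le b$, then $d^2\le Cb^2$. In both cases $\big||\tilde p(0)|-|p(0)|\big|\le Cd\le CM$, and $p(0)=A(w_0)$. ∎

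### 4.2 The smallest error attainable from $N$ records

Let $\mathcal A_k$ be the class of real $C^k$ functions, even in $f$, that satisfy

$$|\partial_f^l\partial_t^mA|\le F^{-l}T^{-m}\quad\text{for }0\le l+m\le k.\tag{16}$$

Assume that $\Lambda=TF\ge1$. The rescaled process $\lambda^{1/2}x(\lambda t)$ has modulation function $A(f/\lambda,\lambda t)$. Taking $\lambda=(T/F)^{1/2}$, we assume from now on that $T=F=L$, where $L=\Lambda^{1/2}$. Eq. (14) is applied in these units.

**Theorem 3.** *Let $k\ge2$ and $1\le N\le\infty$. For $N$ independent real Gaussian records,*

$$c\,r_{N,\Lambda}\le\inf_{\tilde S}\ \sup_{A\in\mathcal A_k}\ \sup_wE|\tilde S(w)-S_E(w)|\le C\,r_{N,\Lambda},\qquad r_{N,\Lambda}=\Lambda^{-k/2}+(N\Lambda)^{-k/(2k+2)},\tag{17}$$

*where the infimum is over all estimates. Eq. (14) attains the upper bound with $\ell=\max(1,\ell_*)$, where $\ell_*=(L^k/\sqrt N)^{1/(k+1)}$. The lower bound also holds if $A$ is known to be nonnegative, square integrable, and zero for $|t|\ge T$.*

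Thus additional records improve the order of the error until $N$ is about $\Lambda^k$, and no further.

*Proof of the upper bound.* Here $M=L^{-k}$ and $\ell\le L$. Hence $b=(\ell/L)^k\le1$ and $\|p\|\le C$. Since $\tilde S(w_0)-S_E(w_0)=(\tilde p+p)(0)\,(\tilde p-p)(0)$, Eq. (15) bounds the error by $C(b+\eta)$.

To bound $\eta$, we use the Calderón–Vaillancourt theorem in the form given by Hwang (1987). It states that the norm of $V_A$ on $L^2$ is at most an absolute constant times the sum of the suprema of $|A|$, $|\partial_fA|$, $|\partial_tA|$ and $|\partial_f\partial_tA|$. This norm is therefore at most $C$ on $\mathcal A_k$.

Let $\gamma(w,w')=E(x[g_w]x[g_{w'}]^*)=\langle V_A^*V_Ag_w,g_{w'}\rangle$. The STFT is an isometry, so $\int|\gamma(w,w')|^2dw'\le C$. For a real Gaussian record and $w'=(f',t')$, Isserlis' formula gives

$$\operatorname{Cov}\big(|x[g_w]|^2,|x[g_{w'}]|^2\big)=|\gamma(w,w')|^2+|\gamma(w,(-f',t'))|^2.$$

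This kernel is symmetric and nonnegative, and its integral in $w'$ is at most $C$. By Schur's test, $\operatorname{Var}\int I\psi\,dw\le CN^{-1}\int\psi^2dw$.

Take $\psi(w)=\ell^{-2}(\phi1_D)((w-w_0)/\ell)$, where $\phi$ runs through an orthonormal basis of the range of $\Pi$. This gives $E\eta^2\le C/(N\ell^2)$. The mean error is therefore at most

$$C\big[(\ell/L)^k+1/(\ell\sqrt N)\big].$$

If $\ell_*\ge1$, both terms equal $(N\Lambda)^{-k/(2k+2)}$. If $\ell_*<1$, both are at most $L^{-k}=\Lambda^{-k/2}$.

*Proof of the lower bound.* Let $\chi(u)=\exp(-u^2/(1-u^2))$ for $|u|<1$, and $\chi(u)=0$ otherwise. Put

$$\kappa(f)=(1+f^2/L^2)^{-1},\qquad P(f,t)=a_0\,\chi(t/L)\kappa(f),\tag{18}$$

where $a_0=a_0(k)>0$ is so small that $2P\in\mathcal A_k$.

Section 5.3 constructs two members $P\pm Q$ of the stated subclass that have the same covariance, and whose EPSD functions differ by $c\Lambda^{-k/2}$ at the origin. Their records have the same law, so the error in Eq. (17) is at least $c\Lambda^{-k/2}$ for every $N$. This suffices if $N>\Lambda^k$.

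If $N\le\Lambda^k$, we use Le Cam's two-point method (see Tsybakov 2009). Take $\ell=\ell_*\in[1,L]$ and

$$A_1=P\,\big[1+\varepsilon\chi(f/\ell)\chi(t/\ell)\big],\qquad\varepsilon=c_1(\ell/L)^k=c_1/(\ell\sqrt N).$$

The derivatives of $A_1-P$ of order $j\le k$ are at most $C\varepsilon\ell^{-j}\le Cc_1L^{-j}$. Hence $A_1$ belongs to the subclass for small $c_1=c_1(k)$.

Let $n$ be real Gaussian white noise. A record with modulation function $P$ is obtained by filtering $n$ with $\kappa$ and multiplying by $a_0\chi(t/L)$. A record with modulation function $A_1$ is obtained by applying the same operations to $n+Wn$. Here $W$ is the real operator whose kernel in the frequency domain is

$$W(f,f')=\varepsilon\,\ell\,\hat\chi(\ell(f-f'))\,\chi(f'/\ell)\,\kappa(f')/\kappa(f).$$

Since $\kappa(f')/\kappa(f)\le2(1+\ell^2(f-f')^2)$, its Hilbert–Schmidt norm satisfies $\|W\|_{HS}^2\le C\varepsilon^2\ell^2=Cc_1^2/N$.

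Let $\lambda_j$ be the eigenvalues of $W+W^*+WW^*$. For small $c_1$, the Kullback–Leibler divergence of the law of $n+Wn$ from that of $n$ is

$$\tfrac12\sum_j[\lambda_j-\ln(1+\lambda_j)]\le\tfrac12\sum_j\lambda_j^2\le Cc_1^2/N.$$

Applying the same operations to both noises cannot increase the divergence. For small $c_1$, Pinsker's inequality then shows that the two laws of the $N$ records are within $1/2$ in total variation. The two EPSD functions differ by at least $2a_0^2\varepsilon$ at the origin. Every estimate therefore has mean error at least $a_0^2\varepsilon/2=c(N\Lambda)^{-k/(2k+2)}$ under one of the two laws. ∎

### 4.3 Limits of the transform-based estimates

Fix a point $w_0=(f_0,t_0)$. The *residual* of an estimate $\tilde S$ is $\sup_{A\in\mathcal A_k}|E\tilde S-S_E(w_0)|$. We consider two families of estimates.

A *squared-transform estimate* is $\int|x[\varphi_\omega]|^2d\mu(\omega)$, averaged over the records. The windows $\varphi_\omega\in L^2$ and the positive measure $\mu$ may depend on $w_0,T,F,k$ and $N$, but not on the records. This family contains the STFT, ST and CWT estimates of Hong (2022), their smoothed versions with nonnegative weights, and multitaper averages.

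A *quadratic estimate* is one whose mean is a linear functional $\mathcal L(R_A)$ of the covariance. This family also contains linear combinations of squared coefficients with weights of either sign, such as the estimate of Spanos and Failla (2004).

**Theorem 4.** *Let $|f_0|\ge F$.*

*(a) For $k\ge2$, the smallest residual of a squared-transform estimate lies between $c\Lambda^{-1}$ and $C\Lambda^{-1}$.*

*(b) For $k\ge4$, the smallest residual of a quadratic estimate lies between $c\Lambda^{-2}$ and $C\Lambda^{-2}$.*

*The lower bounds also hold if $A$ is restricted to be nonnegative.*

*Proof of the upper bounds.* Apply Lemma 4 at $w=w_0$, with $j=2$ or $j=4$ in place of $k$. The Taylor polynomial is $p((w-w_0)/L)$, where $p$ has bounded coefficients. Thus $G_A(w_0)=\Gamma_{1/L}(p,p)(0)+O(L^{-j})$.

The odd moments of $(X,Y)$ vanish, and the second moments give

$$\Gamma_h(p,p)(0)=p(0)^2+\frac{h^2}{8\pi}\nabla^2(p^2)(0)+O(h^4).$$

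Hence, uniformly on the plane,

$$G_A=S_E+O(\Lambda^{-1})\ \ (k\ge2),\qquad G_A=S_E+\frac{\nabla^2S_E}{8\pi}+O(\Lambda^{-2})\ \ (k\ge4).\tag{19}$$

The estimate $I(w_0)$ therefore attains the bound in (a). For (b), subtract from $I(w_0)$ the five-point difference Laplacian of $I$ with unit step, divided by $8\pi$. The fourth derivatives of $S_E$ are $O(\Lambda^{-2})$, so Eq. (19) shows that the residual is $O(\Lambda^{-2})$.

*Proof of the lower bound in (a).* For small $a_1=a_1(k)>0$, the three functions

$$a_1,\qquad a_1\chi((t-t_0)/L),\qquad a_1\chi((|f|-|f_0|)/L)$$

belong to $\mathcal A_k$, and each has EPSD $a_1^2$ at $w_0$. For a modulation function of $t$ alone, $E|x[\varphi]|^2=\int A^2|\varphi|^2dt$. For an even one of $f$ alone, $E|x[\varphi]|^2=\int A^2|\hat\varphi|^2df$.

Let the residual be $a_1^2\beta<\infty$, and let $m_0=\iint|\varphi_\omega|^2dt\,d\mu$. The first function gives $|m_0-1|\le\beta$. Since $\chi(u)\le1-u^2$ on $[-1,1]$, we have $1-\chi(u/L)^2\ge1/(64\Lambda)$ for $|u|\ge1/8$. Subtracting the means for the second and third functions from that for the first, we obtain

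$$\frac1{64\Lambda}\int\Big(\int_{|t-t_0|>1/8}|\varphi_\omega|^2dt+\int_{||f|-|f_0||>1/8}|\hat\varphi_\omega|^2df\Big)d\mu\le4\beta.$$

We now use the uncertainty argument of Donoho and Stark (1989). The excluded time and frequency sets have measures $1/4$ and $1/2$. The product of the two projections onto them has Hilbert–Schmidt norm $8^{-1/2}<1/2$. By the triangle inequality, the square roots of the two inner integrals add up to at least half the $L^2$ norm of $\varphi_\omega$. The expression in parentheses is thus at least $\frac18\int|\varphi_\omega|^2dt$. It follows that $1-\beta\le m_0\le2048\Lambda\beta$, so $\beta\ge1/(2049\Lambda)$.

*Proof of the lower bound in (b).* Since $|f_0|\ge L$, there is $\tau\in[1/(2L),1/L]$ for which $2\tau f_0$ is an integer. Put $\nu=1/(4L)$ and

$$\psi=\cos2\pi\tau f,\qquad\phi_1=\cos2\pi\nu t,\qquad\phi_2=\sin2\pi\nu t.$$

The kernel $R_{\psi,1}$ is a measure carried by $|t-s|=\tau$. By Eq. (2),

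$$R_{\phi_1\psi,\phi_1}+R_{\phi_2\psi,\phi_2}=\cos(2\pi\nu(t-s))R_{\psi,1}=\cos(2\pi\nu\tau)R_{\psi,1}.\tag{20}$$

Define the bilinear form $\beta(P,Q)=\mathcal L(R_{P,Q})-P(w_0)Q(w_0)$. Since $|\psi(f_0)|=1$, Eq. (20) gives

$$\big|\beta(\phi_1\psi,\phi_1)+\beta(\phi_2\psi,\phi_2)-\cos(2\pi\nu\tau)\beta(\psi,1)\big|=1-\cos2\pi\nu\tau\ge\frac1{4\Lambda^2}.$$

Hence $|\beta(P,Q)|\ge1/(12\Lambda^2)$ for one of the three pairs.

For small $a_1=a_1(k)$, the four functions $\frac12\pm a_1P\pm a_1Q$ are positive and belong to $\mathcal A_k$. Add their biases, each multiplied by the product of its two signs. The result is $8a_1^2\beta(P,Q)$. One of the four biases is therefore at least $c\Lambda^{-2}$ in absolute value. ∎

Table 1 collects these results.

Table 1. Order of the smallest worst-case error over $\mathcal A_k$ with unlimited records.

| Admissible estimates | Smoothness | Error | Attained by |
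|---|---|---|---|
| Squared-transform | $k\ge2$ | $\Lambda^{-1}$ | STFT with the Gaussian window |
| Quadratic | $k\ge4$ | $\Lambda^{-2}$ | STFT with a Laplacian correction |
| Unrestricted | $k\ge2$ | $\Lambda^{-k/2}$ | Eq. (14) |

## 5.0 Examples of different EPSD functions with the same covariance

By Eq. (3), it is enough to find $P$ and $Q$ with $R_{P,Q}=0$ and $PQ\ne0$. For Theorem 1(c), we need only treat $\sigma=1$ and $\sigma=2$, because a larger rectangle contains a smaller one.

### 5.1 Modulation functions with spread one

Let $4\tau_0\nu_0=1$ and

$$P=\cos2\pi\tau_0f+2^{-1/2},\qquad Q=(\cos2\pi\tau_0f-2^{-1/2})\cos2\pi\nu_0t.\tag{21}$$

The product of the two frequency factors is $\frac12\cos4\pi\tau_0f$. Therefore

$$R_{P,Q}(t,s)=\tfrac18\big[\delta(t-s-2\tau_0)+\delta(t-s+2\tau_0)\big](\cos2\pi\nu_0t+\cos2\pi\nu_0s).$$

This vanishes, because $2\tau_0$ is half the period of $\cos2\pi\nu_0t$. Hence $A_\pm=(P\pm Q)/4$ belong to $\mathcal B$, are bounded by one, and have the same covariance. Their EPSD functions differ by $\frac18\cos4\pi\tau_0f\cos2\pi\nu_0t$.

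These processes have infinite variance, but the instability persists for processes of finite energy. Choose a real Schwartz function $\Phi$, even in $f$, with $\operatorname{supp}\hat\Phi\subset\Omega$ and $|\Phi|\le\Phi(0)=1$. The functions

$$A_{\pm,n}(w)=\Phi(w/n)\,A_\pm((1-1/n)w)$$

are rapidly decreasing members of $\mathcal B$, bounded by one. Their squares differ by $1/8$ at the origin.

Let $w_n$ be any real points. Since $A_\pm$ are periodic, a subsequence of the pairs $A_{\pm,n}(w_n+\cdot)$ converges to a common multiple of a common translate of $A_\pm$. As in the proof of Theorem 1(b), the difference of the expected spectrograms at $w_n$ tends to zero along this subsequence. Hence $\sup|G_{A_{+,n}}-G_{A_{-,n}}|\to0$, and the conclusion of Theorem 1(b) fails.

### 5.2 Positive modulation functions with spread two

Let $2\tau_0\nu_0=1$ and $0<\varepsilon<1$. Take $P=1$ and $Q=\varepsilon\cos2\pi\tau_0f\cos2\pi\nu_0t$. The lags in $R_{P,Q}$ are now $\pm\tau_0$, which is again half a period, so $R_{P,Q}=0$. The functions $1\pm Q$ are strictly positive. This completes the proof of Theorem 1(c).

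In terms of white noise $n$, the two processes are

$$x_\pm(t)=n(t)\pm\tfrac\varepsilon2\cos(\pi t/\tau_0)\,[n(t-\tau_0)+n(t+\tau_0)].$$

For integer $t$ and $\tau_0$, the same formula defines two time series of finite variance with equal covariances. Their variation in time is arbitrarily slow when $\tau_0$ is large, so slowness in time alone does not give uniqueness.

### 5.3 Smooth nonnegative modulation functions of finite energy and duration

Take $\chi$, $\kappa$ and $P$ from Eq. (18). Put $\tau_v=2+v/L$ and

$$q(f,t)=\int_{-1}^1\chi(v)\cos(\pi t/\tau_v)\cos(2\pi\tau_vf)\,dv,\qquad Q=\varepsilon\,\chi(t/L)\,q(f,t)/\kappa(f).\tag{22}$$

For $|t|\le L$, the derivatives of $t/\tau_v$ with respect to $v$ are bounded independently of $L$. The phase $2\pi\tau_vf$ has derivative $2\pi f/L$. A direct estimate for $|f|\le L$, and four integrations by parts for $|f|>L$, give

$$|\partial_f^l\partial_t^mq|\le C\kappa(f)^2\quad\text{for }l+m\le k,\ |t|\le L.$$

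The derivatives of $1/\kappa$ are at most $C/\kappa$. Hence all derivatives of $Q$ up to order $k$ are at most $C\varepsilon$, and $|Q|\le C\varepsilon P$. Take $\varepsilon=c_2L^{-k}$ with $c_2=c_2(k)$ small. Then $P\pm Q$ belong to $\mathcal A_k$, are nonnegative and square integrable, and vanish for $|t|\ge L$.

By Eq. (2),

$$R_{P,Q}(t,s)=\tfrac12a_0\varepsilon\,\chi(t/L)\chi(s/L)\int[q(f,t)+q(f,s)]e^{i2\pi f(t-s)}df.$$

Put $\tau=|t-s|$. By Fourier inversion, the last integral is zero for $\tau\le1$, and otherwise equals

$$\tfrac L2\,\chi(L(\tau-2))\,\big[\cos(\pi t/\tau)+\cos(\pi s/\tau)\big].$$

The arguments of the two cosines differ by $\pi$, so $R_{P,Q}=0$. At the origin, the EPSD functions differ by $4a_0\varepsilon\int\chi=c\Lambda^{-k/2}$. This completes the proof of Theorem 3.

## 6.0 Summary and conclusions

For bounded, real, band-limited modulation functions, slow variation has a sharp meaning. If the spread $4\tau_0\nu_0$ is less than one, the covariance determines the EPSD function exactly and stably. Both properties fail at spread one.

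For real modulation functions with $k\ge2$ bounded derivatives, the covariance determines the EPSD function only up to a worst-case error of order $(TF)^{-k/2}$. A local nonlinear fit to the Gaussian spectrogram reaches this limit, and has the optimal order of error for any number of Gaussian records. Squared-transform estimates cannot improve on $(TF)^{-1}$, and quadratic estimates cannot improve on $(TF)^{-2}$. For smooth modulation and large $TF$, the leading residual of the usual estimates is thus due to the method and can be removed.

Two questions are left open. For nonnegative modulation functions, we have shown only that the critical spread lies in $[1,2]$. For band-limited modulation functions of finite energy and spread at least one, we have disproved stability but not exact uniqueness. In addition, the constants in Section 4 have not been optimized, and the fit in Eq. (14), which is finite-dimensional but not convex, has not been tested on recorded data.
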